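# Content-Addressable Memory with a Minimal-Content Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content-addressable memory can hold its patterns in its energy function, in its kinetics, or in both. It was recently shown that retrieval is possible with an energy that knows nothing about the patterns, provided the cues are of a special kind. This leaves open how much the energy must know in general. Here, we answer this question for binary networks that obey detailed balance, have no hidden units, and change their energy by at most $K$ per flip, with random patterns and independent errors in the cue. We prove a bound, valid for any kinetics, that links the retrieval error to the information the energy carries about the patterns. Large networks with subexponentially many patterns attain the bound if their bare rates can be chosen freely. The information required is a Wyner–Ziv rate, with the cue as side information. Among content-free energies, a uniform field is optimal. It allows vanishing error from biased cues above an explicit finite $K$, whereas for unbiased cues the best error decays only as $1/K$. At large $K$, removing that error takes a content of order $1/K^2$ per unit and pattern.

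**Introduction.** In a Hopfield network, the energy function contains all the stored information, and retrieval is a descent toward one of its minima [1]. Benoist, Peliti and Sartori [2] recently explored the opposite extreme. Their energy depends only on the mean activity, and the patterns enter through the speed of each transition. This kinetic encoding retrieves extensively many patterns, but it corrects only units that are wrongly inactive. The authors expected that activation thresholds could lift the restriction.

The two extremes suggest a quantitative question. If the kinetics may know everything about the patterns, how much must the energy still know?

Part of the answer is classical, since removing errors lowers entropy and must release heat [3,4]. This principle limits the accuracy of polymer copying [5], including copies that keep no energetic trace of their template [6]. Closest to our setting, Ref. [7] bounds the steady-state selectivity of arbitrary catalytic kinetics among equally stable products, and finds a threshold for perfect accuracy. For associative memories with energetic encoding, trade-offs between dissipation, accuracy and speed have been computed in mean field [8].

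These works take the energetics as given. We instead optimize over all landscapes with a prescribed information content, as well as over all kinetics. To our knowledge, this problem has not been posed before. Its solution joins the second law to Wyner and Ziv's theory of compression with side information [9]. Complete proofs are in the Supplemental Material (SM).

**Drive, content and error.** Consider $N$ units $\sigma_i=\pm1$ and $P$ patterns $\boldsymbol\xi^\mu$ whose entries are independent fair signs. We set $k_{\rm B}T=1$ and measure entropy $S$ and mutual information $I$ in nats. As in Ref. [2], single units flip at rates
$$
k(\boldsymbol\sigma\to\boldsymbol\sigma')=\frac{\omega(\boldsymbol\sigma,\boldsymbol\sigma')}{1+\exp[\mathcal H(\boldsymbol\sigma')-\mathcal H(\boldsymbol\sigma)]},\tag{1}
$$
with symmetric bare rates $\omega\ge0$. A *memory* is any rule, possibly random, that builds $\mathcal H$ and $\omega$ from the patterns.

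We say that a memory has *drive* $K>0$ if no flip, from any state, changes $\mathcal H$ by more than $K$. The energy of Ref. [2], $\mathcal H=NK|m|/2$ with $m=\sum_i\sigma_i/N$, is an example. The *content* of the energy is
$$
\frac{1}{NP}\,I(\mathcal H;\boldsymbol\xi^1,\dots,\boldsymbol\xi^P).\tag{2}
$$
It lies between $0$ and $\ln2$. It vanishes for every landscape drawn independently of the patterns, however rugged.

To form a cue, we pick a pattern uniformly at random and corrupt its units independently. Active units are switched off with probability $\epsilon_-$, and inactive units are switched on with probability $\epsilon_+$. With $s$ the binary entropy function, the cue has error, bias and entropy
$$
\epsilon=\frac{\epsilon_-+\epsilon_+}{2},\qquad B=\epsilon_--\epsilon_+,\qquad s_0=\frac{s(\epsilon_-)+s(\epsilon_+)}2 .
$$
We assume $0<\epsilon<\frac12$ and, by symmetry, $B\ge0$. The standard cue of Ref. [2] corresponds to $\epsilon_-=0.8$ and $\epsilon_+=0$. Filling the unknown part of a pattern at random gives an unbiased cue, $B=0$.

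The cue acts only as the initial state. The *error* at a later time is the fraction of units that disagree with the cued pattern, averaged over all randomness. By *vanishing error* we mean an error that can be made arbitrarily small at large $N$.

**The exact trade-off.** The optimum is governed by a problem for a single unit. Let $X$ be a fair sign, representing the pattern, and let $Y$ be its cue. Let $U=\pm1$ be the direction in which the energy pushes the unit, and $Z=\pm1$ its final state. We draw $(U,Z)$ from a law $p(u,z|x)$, independently of $Y$ given $X$. The free energy released is
$$
G(p)=\frac K2\langle U(Z-Y)\rangle+S(Z|X,U)-s_0 .\tag{3}
$$
We maximize it at given content and error:
$$
\mathcal G(\iota,\delta)=\max\big\{G(p):\ I(U;X|Y)\le\iota,\ \Pr(Z\ne X)\le\delta\big\}.\tag{4}
$$
The quantity $I(U;X|Y)=I(U;X)-I(U;Y)$ is the Wyner–Ziv rate for conveying $U$ to a receiver that already holds $Y$ [9].

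**Theorem 1** [SM Sec. S2]. *For any $N$ and $P$, consider a memory with drive $K$ and content at most $\iota$. Its error $\delta$ at any fixed time satisfies $\mathcal G(\iota,\delta)\ge0$. If $\omega\le1$ and the readout time is chosen in $[0,T]$ with knowledge of the pattern and of the whole trajectory, then $\mathcal G(\iota,\delta)\ge-\ln(1+NT)/N$.*

The second statement shows that brief visits to the pattern cannot beat the bound within subexponential times.

**Theorem 2** [SM Sec. S3]. *Suppose that $\mathcal G(\iota,\delta)\ge0$, $\eta>0$ and $\ln P=o(N)$. There is a time $t_0$, independent of $N$, with the following property. For all large $N$, some memory with drive $K$, content at most $\iota+\eta$ and $\omega\in\{0,1\}$ has error at most $\delta+\eta$ at every time $t\ge t_0$. If $\iota=0$, one may take the uniform field $\mathcal H=-NKm/2$ and store up to $e^{RN}$ patterns, for any fixed $R<\ln2-s(\epsilon)$.*

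The attainable region is therefore exactly $\mathcal G\ge0$. We now examine its two ends, $\iota=0$ and $\delta=0$.

**Content-free energies.** By the two theorems, no content-free landscape outperforms a uniform field of the same drive at large $N$. The error $\delta$ is attainable exactly when [SM Sec. S1]
$$
\frac{KB}2+\frac12\max_{\delta_++\delta_-\le2\delta}\big[s(\delta_+)+s(\delta_-)+K(\delta_+-\delta_-)\big]\ge s_0.\tag{5}
$$

For biased cues, vanishing error is possible if and only if
$$
K\ge K_c=\frac{s(\epsilon_-)+s(\epsilon_+)}{\epsilon_--\epsilon_+}.\tag{6}
$$
The same threshold holds with the energy $NK|m|/2$ [SM Sec. S3]. For the standard cue of Ref. [2], $K_c\approx0.63$. With the rates used there, an overlap of $0.99$ requires $K\approx4.6$.

Unbiased cues behave differently. For $\delta\le\frac12$, the second term of Eq. (5) lies between $K\delta$ and $K\delta+s(\delta)$. The smallest error thus obeys
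$$
\delta^*=\frac{s(\epsilon)}K\,[1+o(1)]\qquad(B=0,\ K\to\infty).\tag{7}
$$
Indeed, a content-free energy takes the same mean value on the cue and on the pattern. The heat needed to remove errors must then come from the errors that remain, each of which supplies at most $K$. For $\epsilon=0.1$ and $K=10$, Eq. (5) gives $\delta^*\approx0.023$. For comparison, a field of the same strength aligned with a single pattern gives $1/(1+e^K)\approx5\times10^{-5}$.

This determines what activation thresholds can achieve in our setting. If they act only on the bare rates and the energy remains $NK|m|/2$, then at any fixed time an error $\delta\le\frac12$ satisfies [SM Sec. S2]
$$
s(\delta)\ge s_0-\frac K2\big(B+N^{-1/2}\big).\tag{8}
$$
As $N\to\infty$, an unbiased cue cannot be improved at all. Pattern-independent thresholds placed in the energy can help, but only down to the limit of Eq. (7).

**Minimal content for vanishing error.** For unbiased cues, neither pure strategy reaches vanishing error at finite drive. Kinetic encoding is limited by Eq. (5), and energetic encoding, $\omega=1$, cannot go below $\min\{\epsilon,1/(1+e^K)\}$ [SM Sec. S2]. A combination succeeds if and only if $r_0=s(\epsilon)/(K\epsilon)$ is at most $1$. The minimal content is then [SM Sec. S1]
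$$
\iota^*=s\Big(\frac{1-(1-2\epsilon)r_0}2\Big)-s\Big(\frac{1-r_0}2\Big),\tag{9}
$$
which behaves as $2(1-\epsilon)s(\epsilon)^2/(\epsilon K^2)$ at large $K$. For $\epsilon=0.1$ and $K=10$, the energy needs $2.8\%$ of the stored information.

The landscape that attains Eq. (9) is glassy, like those of random codes [10]. For each pattern, we draw a noisy *template* at overlap $r_0$ and hide it among exponentially many random decoys. The energy is $K$ times the Hamming distance to the nearest of these words. The decoys lower the content, here from $7.8\%$ to $2.8\%$, while the cue still falls in the basin of the right template.

The pattern itself is not a minimum. In the example, it differs from the bottom of its basin on $34\%$ of the units. It lies on the slope, where the kinetics halts the descent.

The need for content also limits capacity. Suppose that $\mathcal H$ has fixed drive $K$ and belongs to a given linear space of dimension $o(NP)$. Then Eq. (5) applies asymptotically, however the energy is trained [SM Sec. S2]. This covers pairwise energies with $P\gg N$. No kinetics can give such a network vanishing error from unbiased cues.

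**Hebbian couplings.** The rates in Theorem 2 depend on the whole state and forbid some transitions outright. Over a finite time window, the content-free optimum can also be reached with the Hebbian couplings $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu/N$ and a finite barrier $Q$.

**Theorem 3** [SM Sec. S4]. *Suppose that $\mathcal G(0,\delta)\ge0$ and $\eta>0$, and take $\mathcal H=-NKm/2$. There are a block size $L$, a time $t_0$ and a rule for $\omega\in\{1,e^{-Q}\}$ with the following properties. The rule uses only the state of the flipping unit's block and the signs of the Hebbian fields exerted on that block by the rest of the network. For every $T>t_0$, there are $\alpha>0$ and $Q_0$ such that the error is at most $\delta+\eta$ throughout $[t_0,T]$, whenever $P\le\alpha N$, $Q\ge Q_0$ and $N$ is large.*

**Discussion.** Kinetics can identify the cued pattern and decide where relaxation stops. The energy must supply the heat that error correction releases, and Eq. (4) gives the least information it needs to do so. Biased cues can supply this heat through their activity alone, which is why the content-free model of Ref. [2] works for them.

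Our results have several restrictions. Hidden units or external driving would provide another source of free energy. The drive is bounded over all states, so the Hopfield energy at extensive load is not covered with an $N$-independent $K$. Finally, the constructions are not optimized for speed or simplicity: $L$ and $t_0$ may be very large, and $\alpha$ very small. How closely a single threshold per unit can approach the bound remains open.

# Supplemental Material

## S1. The single-unit problem

Here, we collect the properties of Eq. (4) and derive Eqs. (5) and (9). We write $c(p)=I(U;X|Y)$, $e(p)=\Pr(Z\ne X)$, $r=\langle UX\rangle$ and $v=\langle U\rangle$.

**General properties.** The laws $p$ form a compact convex set, on which $G$, $c$ and $e$ are continuous. The function $e$ is linear. The function $G$ is concave, by concavity of conditional entropy. The function $c$ is convex, because each $I(U;X|Y=y)$ is convex in $p(u|x)$. Hence $\mathcal G$ is concave, nondecreasing and upper semicontinuous on $[0,\infty)^2$.

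For $\lambda\ge0$, define
$$
\psi(b,x,y)=\ln\sum_{z=\pm1}e^{b(z-y)/2-\lambda\mathbb 1[z\ne x]}=\frac{b(x-y)}2+\ln\big(1+e^{-bx-\lambda}\big),\tag{S1}
$$
which is convex in $b$. The Gibbs variational principle gives
$$
G(p)+s_0-\lambda e(p)\le\langle\psi(KU,X,Y)\rangle,\tag{S2}
$$
with equality when $p(z|x,u)\propto e^{Kuz/2-\lambda\mathbb 1[z\ne x]}$. Since the mean of $Y$ given $X$ is $(1-2\epsilon)X-B$, we also have
$$
G(p)=K\epsilon r+\tfrac12KBv-K\langle UX\,\mathbb 1[Z\ne X]\rangle+S(Z|X,U)-s_0.\tag{S3}
$$

**Zero content.** As $0<\epsilon<\frac12$, some value of $Y$ occurs with both values of $X$. Thus $c(p)=0$ forces $U$ to be independent of $X$, and $r=0$. Let $\delta_-$ and $\delta_+$ be the error probabilities given $UX=1$ and $UX=-1$, respectively. Then $e=(\delta_++\delta_-)/2$, $S(Z|X,U)\le[s(\delta_+)+s(\delta_-)]/2$ and $v\le1$. Both inequalities are equalities for $U\equiv1$, so Eq. (S3) yields Eq. (5).

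**Zero error.** For $B=0$ and $Z=X$, Eq. (S3) reads $G=K\epsilon r-s(\epsilon)$, so $G\ge0$ means $r\ge r_0$. Averaging $p$ with its image under reversal of all signs preserves $r$ and does not increase $c$. We may therefore take $U$ to be $X$ flipped with probability $(1-r)/2$. Then $c$ is the right side of Eq. (9) with $r$ in place of $r_0$. This function is convex, nonnegative and zero at $r=0$, so its minimum over $r\ge r_0$ is at $r_0$.

**Normal form.** The construction in Sec. S3 uses the following reduction. Put $a_u=\langle\mathbb 1[U=u]\,u(Z-Y)\rangle$.

**Lemma.** *Let $0<e(p)<\epsilon$. Unless $r>0$ and $a_{+1},a_{-1}\ge0$, there is a law with $U\equiv1$, the same error, and at least the same value of $G$.*

*Proof.* If $a_u<0$, replace $U$ by the constant $-u$, keeping the law of $(X,Z)$. This raises $\langle U(Z-Y)\rangle$ from $a_{-u}+a_u$ to $a_{-u}-a_u$, does not lower $S(Z|X,U)$, and gives $r=0$. It therefore suffices to treat $r\le0$.

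The function
$$
f(b)=\frac12\Big[\frac1{1+e^{\lambda-b}}+\frac1{1+e^{\lambda+b}}\Big]=\frac12\Big[1-\frac{\sinh\lambda}{\cosh\lambda+\cosh b}\Big]
$$
increases with $|b|$. Choose $\lambda>0$ such that $f(K)=e(p)$. By Eq. (S1),
$$
\langle\psi(KU,X,Y)\rangle=r\Big[K\epsilon-\int_0^Kf(b)\,{\rm d}b\Big]+\tfrac12KBv+\tfrac12\ln\big[(1+e^{K-\lambda})(1+e^{-K-\lambda})\big].
$$
The coefficient of $r$ is at least $K[\epsilon-e(p)]>0$. Among laws with $r\le0$, this expression is thus largest for $U\equiv1$. For that choice, the law saturating Eq. (S2) has error $f(K)=e(p)$, and hence at least the same $G$. ∎

## S2. Bound on the retrieval error

We now prove Theorem 1 by bounding one local free energy from both sides. Let $\mathbf x=\boldsymbol\xi^\mu$ be the cued pattern, $\mathbf y$ the cue, with law $W(\mathbf y|\mathbf x)$, and $\mathbf z$ the state at readout. Suppose the error is at most $\delta$. With $d$ the Hamming distance and $\lambda\ge0$, set
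$$
F=\ln\sum_{\boldsymbol\sigma}\exp\big[\mathcal H(\mathbf y)-\mathcal H(\boldsymbol\sigma)-\lambda d(\boldsymbol\sigma,\mathbf x)\big].
$$

**Second law.** We use an integral fluctuation relation in the manner of Ref. [11]. Let $\Gamma=e^{-F-\lambda d(\mathbf z,\mathbf x)}/W(\mathbf y|\mathbf x)$. Condition on $\mathbf x$, $\mathcal H$ and $\omega$. Any transition kernel $\mathsf T$ that preserves $e^{-\mathcal H}$ gives
$$
\langle \Gamma\rangle\le\frac{\sum_{\mathbf y,\mathbf z}e^{-\mathcal H(\mathbf y)}\,\mathsf T(\mathbf z|\mathbf y)\,e^{-\lambda d(\mathbf z,\mathbf x)}}{\sum_{\boldsymbol\sigma}e^{-\mathcal H(\boldsymbol\sigma)-\lambda d(\boldsymbol\sigma,\mathbf x)}}=1 .
$$
Removing the conditioning and applying Jensen's inequality, we obtain at any fixed time
$$
\langle F\rangle\ge N(s_0-\lambda\delta).\tag{S4}
$$

If $\omega\le1$, the process is a discrete chain that preserves $e^{-\mathcal H}$, updated at the ticks of an independent Poisson clock of rate $N$. At any readout time in $[0,T]$, $\Gamma$ is at most the sum of its values at time zero and at all ticks up to $T$. Hence $\langle\Gamma\rangle\le1+NT$, and Eq. (S4) holds with $\ln(1+NT)$ subtracted from its right side.

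**Reduction to single units.** We next release the units one at a time, as in the tensorization of transport inequalities [12]. Define
$$
A_i(z)=\sum_{\sigma_1,\dots,\sigma_{i-1}}\exp\big[-\mathcal H(\boldsymbol\sigma_{<i},z,\mathbf y_{>i})-\lambda d(\boldsymbol\sigma_{<i},\mathbf x_{<i})\big],\qquad b_i=\ln\frac{A_i(+1)}{A_i(-1)} .
$$
The bound on the drive applies term by term, so $|b_i|\le K$. Moreover, $b_i$ is a function of $V_i=(\mathcal H,\mathbf x_{<i},\mathbf y_{>i})$.

We have $A_1(y_1)=e^{-\mathcal H(\mathbf y)}$. The sum $\sum_zA_i(z)e^{-\lambda\mathbb 1[z\ne x_i]}$ equals $A_{i+1}(y_{i+1})$ for $i<N$, and equals $e^{F-\mathcal H(\mathbf y)}$ for $i=N$. Since $A_i(z)/A_i(y_i)=e^{b_i(z-y_i)/2}$, telescoping gives
$$
F=\sum_i\psi(b_i,x_i,y_i).
$$

Using fresh randomness, draw signs $U_i$ with means $b_i/K$. Let $(U,X,Y)=(U_i,x_i,y_i)$ for an independent uniform index $i$. The corruption of unit $i$ is independent of $V_i$ given $x_i$, so $Y$ is independent of $U$ given $X$. Complete this law to a $p$ that saturates Eq. (S2). Convexity of $\psi$ in $b$ then gives
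$$
\langle F\rangle\le N\langle\psi(KU,X,Y)\rangle=N[G(p)+s_0-\lambda e(p)].\tag{S5}
$$

**Information count.** This step follows the converse of Wyner and Ziv [9]. The pairs $(x_i,y_i)$ are independent and identically distributed. In particular, the random index is independent of $(X,Y)$, and
$$
Nc(p)\le\sum_iI(V_i;x_i|y_i)\le\sum_iI(\mathcal H,\mathbf x_{<i},\mathbf y_{\ne i};x_i|y_i)=\sum_iI(\mathcal H;x_i|\mathbf x_{<i},\mathbf y).
$$
The last sum is $I(\mathcal H;\mathbf x|\mathbf y)$. It is at most $I(\mathcal H;\mathbf x)$, because $\mathbf y$ is independent of $\mathcal H$ given $\mathbf x$. Finally, the label $\mu$ is independent of $\mathbf x$, and the patterns are mutually independent, so
$$
I(\mathcal H;\mathbf x)\le\frac1P\sum_\mu I(\mathcal H;\boldsymbol\xi^\mu)\le\frac1PI(\mathcal H;\boldsymbol\xi^1,\dots,\boldsymbol\xi^P)\le N\iota .
$$
Therefore $c(p)\le\iota$.

**Conclusion.** For $\delta>0$, take $\lambda\ge0$ to be the slope of a supporting line of the concave function $\mathcal G(\iota,\cdot)$ at $\delta$. Equations (S4) and (S5) give
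$$
\mathcal G(\iota,\delta)\ge\mathcal G(\iota,e(p))-\lambda[e(p)-\delta]\ge G(p)-\lambda[e(p)-\delta]\ge0 .
$$
For a freely chosen readout time, the last bound becomes $-\ln(1+NT)/N$. The case $\delta=0$ follows by upper semicontinuity. ∎

**Three special cases.** (i) For $\mathcal H=NK|m|/2\ge0$, we have $F\le\mathcal H(\mathbf y)+N\ln(1+e^{-\lambda})$ and $\langle|m(\mathbf y)|\rangle\le B+N^{-1/2}$. Inserting these into Eq. (S4) and optimizing over $\lambda$ gives Eq. (8).

(ii) For $\omega=1$, every flip rate lies between $1/(1+e^K)$ and $e^K/(1+e^K)$. The error thus obeys $\dot\delta\ge1/(1+e^K)-\delta$, which gives the floor quoted in the main text.

(iii) Let $\mathcal H$ lie in a given linear space of dimension $D$. The largest change per flip is a norm on this space, modulo constants. By the usual volume argument, the ball of radius $K$ contains an $\eta$-net of at most $(1+2K/\eta)^D$ points. Rounding $\mathcal H$ to the net changes $F$ by at most $\eta N$. Applying Eq. (S4) to $\mathcal H$ and the remaining steps to its rounding, we find
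$$
\mathcal G\Big(\frac{D\ln(1+2K/\eta)}{NP},\delta\Big)\ge-\eta .
$$
If $D=o(NP)$, upper semicontinuity shows that every limit point $\delta$ of the error satisfies $\mathcal G(0,\delta)\ge0$.

## S3. Construction of an optimal memory

To prove Theorem 2, we first build the energy, then a dynamics for one pattern, and finally combine the patterns.

**Choice of the single-unit law.** If $\delta+\eta\ge\epsilon$, the choice $\omega=0$ suffices. Otherwise, take a maximizer in Eq. (4) and mix into it, with weight $\eta/2$, the law $p^\circ(u,z|x)\propto e^{Kuz/2}$. The latter has $c=0$ and $G=\ln[2\cosh(K/2)]-s_0>0$. The mixture $p$ therefore satisfies
$$
G(p)>0,\qquad c(p)\le\iota,\qquad0<e(p)\le\delta+\eta/2<\epsilon .
$$
By the Lemma, we may keep these properties and assume one of two cases:

- (a) $U\equiv1$.
- (b) $r>0$, $a_{\pm1}\ge0$, and all four values of $(U,Y)$ have positive probability.

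If $\iota=0$, then $r=0$ and we are in case (a). For each pattern, draw a template $\mathbf u^\mu$ unit by unit from $p(u|\xi_i^\mu)$.

**Energy function.** For a word $\mathbf w\in\{\pm1\}^N$, let
$$
E_{\mathbf w}(\boldsymbol\sigma)=-\frac K2\sum_iw_i(\sigma_i-\theta).
$$
In case (a), set $\theta=0$ and $\mathcal H=-NKm/2$. This equals $E_{\mathbf u^\mu}$ for every $\mu$.

In case (b), put $\chi(u,y)=\ln[p(u|y)/p(u)]$. The covariance of $U$ and $Y$ is $(1-2\epsilon)r>0$. We can thus write $\chi(u,y)=\kappa u(y-\theta)+\chi_0(y)$ with $\kappa>0$, which defines $\theta$. Positive covariance also gives $\chi(u,u)>\chi(u,-u)$, so
$$
\langle\chi(U,Z)\rangle=\langle\chi(U,Y)\rangle+\sum_u\frac{a_u}2\big[\chi(u,u)-\chi(u,-u)\big]\ge\langle\chi(U,Y)\rangle=I(U;Y).\tag{S6}
$$

Fix $0<\zeta<\min\{\eta,I(U;Y)\}$ and let $M=\lceil e^{N[I(U;Y)-\zeta]}\rceil$. Form a list $\mathcal C^\mu$ by inserting $\mathbf u^\mu$ at a uniformly random position among $M-1$ decoys, whose entries are drawn independently from $p(u)$. Set
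$$
\mathcal H(\boldsymbol\sigma)=\min_\mu\min_{\mathbf w\in\mathcal C^\mu}E_{\mathbf w}(\boldsymbol\sigma).
$$
This energy has drive $K$, since each $E_{\mathbf w}$ does.

A word with independent entries of law $p(u)$ satisfies $\langle\exp\sum_i\chi(w_i,\sigma_i)\rangle=1$. For fixed $\boldsymbol\sigma$ and $\mathbf u$, Markov's inequality then gives
$$
\Pr\big[E_{\mathbf w}(\boldsymbol\sigma)\le E_{\mathbf u}(\boldsymbol\sigma)\big]\le\exp\Big[-\sum_i\chi(u_i,\sigma_i)\Big].\tag{S7}
$$

**Content.** In case (b), we use the standard soft-covering estimate [13]. The pairs $(\boldsymbol\xi^\mu,\mathcal C^\mu)$ are independent, so the content is at most $I(\mathcal C^1;\boldsymbol\xi^1)/N$. Let $\Lambda(\mathbf w)=\prod_ip(w_i|\xi^1_i)/p(w_i)$. The law of the list given the pattern has density $M^{-1}\sum_{\mathbf w\in\mathcal C^1}\Lambda(\mathbf w)$ with respect to its marginal law. Each decoy has $\langle\Lambda\rangle=1$, so Jensen's inequality gives
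$$
I(\mathcal C^1;\boldsymbol\xi^1)\le\Big\langle\ln\Big[1+\frac{\Lambda(\mathbf u^1)}M\Big]\Big\rangle\le\ln2+\big\langle[\ln\Lambda(\mathbf u^1)-\ln M]_+\big\rangle .
$$
By the law of large numbers, $N^{-1}\ln\Lambda(\mathbf u^1)\to I(U;X)$ in mean. The content is thus at most $c(p)+\zeta+o(1)\le\iota+\eta$.

**Corridors.** We now fix one pattern $\boldsymbol\xi$ and its template $\mathbf u$. If all units moved together, the system could settle among the many states that lie between cue and target. We therefore rewrite the state piece by piece, as in a Brownian computer [4].

Choose a small $\gamma>0$, then a large integer $\ell$, both independent of $N$. The constants in $O(\gamma)$ below depend only on the law of $(X,Y,U,Z)$. Divide the network into $n=\lfloor N/L\rfloor$ blocks of $L=\ell^3$ units, and freeze the leftover units. Divide each block into $q=\ell^2$ segments of $\ell$ units.

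The *type* of a state on a set of units is the empirical law of $(\xi_i,u_i,\sigma_i)$ on that set. For segment $j$, let $\mathcal Y_j$ be the set of its states whose type is within $\gamma$, in total variation, of the law of $(X,U,Y)$. Define $\mathcal Z_j$ likewise with $(X,U,Z)$.

For a set of states, let $\mathsf w$ denote the sum of the weights $\exp(\frac K2\sum_iu_i\sigma_i)$. The number of segment states with a given realizable type is $\exp[\ell S(\sigma|\xi,u)+O(\ln\ell)]$, and there are polynomially many types [14]. By continuity, and since $G(p)>0$, we can choose $\gamma$ and $\ell$ so that
$$
\mathsf w(\mathcal Z_j)\ge2\,\mathsf w(\mathcal Y_j)\quad\text{whenever }\mathcal Z_j\ne\emptyset.\tag{S8}
$$

The *corridor* of a block is $\Omega=\bigcup_{j=1}^q\Omega_j$, where
$$
\Omega_j=\mathcal Z_1\times\dots\times\mathcal Z_{j-1}\times\{\pm1\}^\ell\times\mathcal Y_{j+1}\times\dots\times\mathcal Y_q .
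$$
Call a block *good* if, for every $j$, the cue lies in $\mathcal Y_j$ and $\mathcal Z_j\ne\emptyset$. Apply Hoeffding's inequality to the cue and to an auxiliary sample from $p(z|x,u)$. It shows that a block is bad with probability at most $\ell^2$ times a quantity exponentially small in $\ell$, hence at most $\gamma$. Blocks are independent. The event $\mathcal E$ that at most $2\gamma n$ of them are bad thus has probability $1-o(1)$.

The corridor of a good block is connected by single flips. From any of its states, we can reach $\Omega_q$ by rewriting successive segments into $\mathcal Z_j$. We can then rewrite segments $q,q-1,\dots,1$ into their cue values. Furthermore, $\Omega$ contains $\mathcal Z_1\times\dots\times\mathcal Z_q$, so Eq. (S8) gives
$$
\mathsf w(\Omega_j)/\mathsf w(\Omega)\le(2e^K)^\ell\,2^{-(q-j)} .
$$
The sets with $j\le(1-\gamma)q$ have total relative weight at most $2(2e^K)^\ell2^{-\gamma\ell^2}$, which is below $\gamma$ for large $\ell$. The Boltzmann measure on $\Omega$ therefore has mean error at most $e(p)+O(\gamma)$.

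**Free dynamics.** Use the energy $E_{\mathbf u}$, with $\omega=1$ for flips between two states of a block's corridor and $\omega=0$ otherwise. We call this the free dynamics of the pattern. It has two properties on the event $\mathcal E$.

First, every state reachable from the cue has a type within $O(\gamma)$ of a mixture of the laws of $(X,U,Y)$ and $(X,U,Z)$. Since $e(p)<\epsilon$, and by Eq. (S6), every such state satisfies
$$
\frac{d(\boldsymbol\sigma,\boldsymbol\xi)}N\le\epsilon+O(\gamma),\qquad\frac1N\sum_i\chi(u_i,\sigma_i)\ge I(U;Y)-O(\gamma),\tag{S9}
$$
where the second inequality concerns case (b).

Second, the blocks evolve independently, and each converges to the Boltzmann measure on the states it can reach. Let $\Pi$ be the product of these measures. At fixed $L$, only finitely many block chains and initial states are possible. Hence there is a $t_0$, independent of $N$, such that the law at any $t\ge t_0$ is at most $e^{\gamma^2n}\Pi$ pointwise. Hoeffding's inequality over the blocks also gives
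$$
\Pi\big[d(\boldsymbol\sigma,\boldsymbol\xi)/N>e(p)+O(\gamma)\big]\le e^{-2\gamma^2n}.\tag{S10}
$$

**Combining the patterns.** Let $\mathcal V_\mu$ be the set of states that are strictly closer to $\boldsymbol\xi^\mu$ than to any other pattern and that satisfy $\mathcal H=E_{\mathbf u^\mu}$. These sets are disjoint. Set $\omega=1$ if both states lie in the same $\mathcal V_\mu$ and the free dynamics of pattern $\mu$ allows the flip. Set $\omega=0$ otherwise. These rates are symmetric and do not depend on the cue.

Cue pattern $\mu$, and couple the true and free dynamics so that they agree until the free one first lies outside $\mathcal V_\mu$. The free trajectory is independent of the other patterns and of all words except $\mathbf u^\mu$. On $\mathcal E$, Eqs. (S7) and (S9) and the binomial tail bound show that any given state on it lies outside $\mathcal V_\mu$ with probability at most
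$$
P\,e^{-N[\ln2-s(\epsilon+O(\gamma))]}+PM\,e^{-N[I(U;Y)-O(\gamma)]}.
$$
The second term is absent in case (a). For small $\gamma$, this bound is exponentially small under the hypotheses on $P$ in Theorem 2. The trajectory visits at most $1+Nt_0$ states on average before $t_0$. With probability $1-o(1)$, it therefore stays in $\mathcal V_\mu$ up to that time.

Now fix the patterns, lists and cue. On the event of staying in $\mathcal V_\mu$, the unnormalized law of the true process at $t_0$ is at most $e^{\gamma^2n}\Pi\,\mathbb 1_{\mathcal V_\mu}$. The measure $\Pi\,\mathbb 1_{\mathcal V_\mu}$ satisfies detailed balance for the true dynamics, so this bound persists at all later times. By Eq. (S10), the error at every $t\ge t_0$ is at most
$$
e(p)+O(\gamma)+e^{-\gamma^2n}+o(1).
$$
This is below $\delta+\eta$ for small $\gamma$ and large $N$. ∎

**The energy $NK|m|/2$.** Suppose that $B>0$ and $K\ge K_c$. Take $U\equiv1$, $\delta_+=0$ and $\delta_->0$ arbitrarily small, so that $G\ge[s(\delta_-)-K\delta_-]/2>0$. Both $\langle Y\rangle$ and $\langle Z\rangle$ are negative. For small $\gamma$ and on $\mathcal E$, every state reachable by the free dynamics thus has $m<0$. On such states, $NK|m|/2$ equals the uniform field, and the proof applies unchanged.

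## S4. Variant with Hebbian couplings

To prove Theorem 3, take the free dynamics of Sec. S3 in case (a), with $\eta/2$ in place of $\eta$. We may assume $\delta+\eta/2<\epsilon$, since otherwise $\omega\equiv e^{-Q}$ suffices.

**Model definition.** Let $\tilde J$ be the Hebbian matrix with all entries within a block set to zero. The leftover units count as one block with an empty corridor. Each block reads the signs of the fields $(\tilde J\boldsymbol\sigma)_i$ on its units, and builds its corridor with these signs in place of $\xi_i$. Flips within that corridor have $\omega=1$, and all others have $\omega=e^{-Q}$. The fields do not depend on the block's own state, so $\omega$ is symmetric.

**Comparison with the free dynamics.** Let $\boldsymbol\sigma^0(t)$ be the free process for the cued pattern $\boldsymbol\xi^1$, and let $m_1^0=\boldsymbol\xi^1\cdot\boldsymbol\sigma^0/N$. This process is independent of the other patterns. Each component of $\tilde J\boldsymbol\sigma^0-m_1^0\boldsymbol\xi^1$ is the sum of a term of size at most $L/N$ and a centered crosstalk of variance at most $(P-1)/N$. For $N\ge L^2$, it follows that
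$$
\big\langle|\tilde J\boldsymbol\sigma^0-m_1^0\boldsymbol\xi^1|^2\big\rangle\le P .
$$

For $P\le N$, an $N\times P$ matrix of independent signs has norm $O(\sqrt N)$ with probability $1-o(1)$ [15]. Hence $\|\tilde J\|\le C$ with that probability, for an absolute constant $C$. We work on the intersection of this event with $\mathcal E$, which is determined at time zero. There, Eq. (S9) gives $m_1^0\ge m_*=(1-2\epsilon)/2$ for small $\gamma$. The number of misread signs is then at most
$$
\frac{|\tilde J\boldsymbol\sigma-m_1^0\boldsymbol\xi^1|^2}{m_*^2}\le\frac2{m_*^2}\Big(|\tilde J\boldsymbol\sigma^0-m_1^0\boldsymbol\xi^1|^2+C^2|\boldsymbol\sigma-\boldsymbol\sigma^0|^2\Big).
$$

Drive both processes with the same rate-one clocks and uniform random numbers. Call a block *spoiled* from the first time they differ on it. An unspoiled block is spoiled at rate at most $Le^{-Q}$ if it reads all its signs correctly, and at most $L$ otherwise.

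Let $g(t)$ be the mean fraction of units in spoiled blocks, counted only on the event above. Then $g(0)=0$ and
$$
\dot g\le\frac{2L^2}{m_*^2}\big(\alpha+4C^2g\big)+Le^{-Q}.
$$
By Grönwall's inequality, $g(T)\le\eta/4$ once $\alpha$ and $e^{-Q}$ are small enough. The error on $[t_0,T]$ is therefore at most $\delta+\eta/2+\eta/4+o(1)\le\delta+\eta$. ∎
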